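# A Sharp Intervention–Capacity Trade-Off for Low-Rank State Controls in Nonlinear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based fine-tuning adds a low-rank control to the hidden state at every layer, and each intervention has a cost at inference. A recent theorem merges the controls of several nonlinear layers into one boundary control. The error is quadratic in the control strength, but the output subspace of the merged control changes with the input. We determine what is possible when the subspaces are fixed, as they are in a low-rank adapter. Consider a residual network whose layers and rank-$r$ controls are Lipschitz with bounded total size, and whose layer Jacobians are $\alpha$-Hölder. We construct $C$ controls of aggregate rank at most $R$ that reproduce the adapted network with root-mean-square error
$$O\big(C^{-\min\{3/2,\,1+\alpha\}}+\sqrt{r/R}\big),$$
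independently of depth and width. The second term is absent when $R$ is at least twice the original aggregate rank. The construction uses no backbone Jacobians, and it turns linear controls into linear controls. When depth and width are large relative to $C$ and $R$, both terms are optimal in the worst case. For the first term, random placement matters: on sufficiently deep and wide networks, deterministic placement based on layer similarity cannot guarantee an error below order $1/C$.

## 1 Introduction

Adapting a large pretrained model is cheaper when the backbone stays frozen and only low-rank modules are trained (Hu et al., 2022). State-based methods attach these modules to the hidden states as feedback controls (Zhang et al., 2024; 2025; Nguyen et al., 2026). Such controls generally cannot be absorbed into the weights, so it matters how many of them are needed.

The SURF method (Anonymous, 2026) keeps one control for each group of layers. Its main theorem, Theorem 3.1 there, concerns layerwise controls of ranks $r_\ell$. For linear layers and controls, one boundary control of rank $\sum_\ell r_\ell$ reproduces them exactly. For layers with Lipschitz Jacobians and controls of small strength $\gamma$, a boundary control with values in a subspace of dimension $\sum_\ell r_\ell$ has error $O(\gamma^2)$. As that paper notes in its proof, the second subspace depends on the input, since it is built from Jacobians along the frozen trajectory. The nonlinear result therefore does not provide a low-rank adapter, and two questions remain.

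($\mathcal{RQ}1$) How accurately can a few controls with input-independent subspaces reproduce layerwise adaptation of a nonlinear network?

($\mathcal{RQ}2$) How many interventions and how much rank does a given accuracy require?

We answer both for residual networks with globally Lipschitz layers and controls of bounded total size (Assumption 3.1). Each block of layers receives two controls. One acts at a random layer and represents the whole block. The other acts at the first layer and corrects the total displacement. The leading errors of the blocks then have mean zero and largely cancel across depth.

Our contributions are as follows.

- **Exactness in the earlier model.** If the subspace may depend on the input, the error $O(\gamma^2)$ can be replaced by zero, for $C^1$ layers and arbitrary controls (Proposition 2.1).
- **Fixed subspaces with a faster rate.** With fixed subspaces, $C$ interventions give uniform error $O(1/C)$. They give root-mean-square error $O(C^{-3/2})$ once the Jacobians are $1/2$-Hölder. The aggregate rank can be lowered to any $R\ge r$ at an additional root-mean-square cost $O(\sqrt{r/R})$ (Theorem 3.2).
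- **Matching lower bounds.** For sufficiently deep and wide networks, these rates cannot be improved in the worst case. The lower bounds also cover controls of unbounded size and controls routed over a feature pool (Theorems 4.1 and 4.3).

**Table 1.** Guarantees for $M$ layers with rank-$r$ controls, where each residual branch and each control has size $1/M$. The first row sums the earlier bound over $C$ equal groups. RMS stands for root mean square.

| Result | Layers | Subspaces | Aggregate rank | Error |
|---|---|---|---|---|
| Anonymous (2026) | Lipschitz Jacobian | input-dependent | $Mr$ | $O(C^{-1})$ |
| Proposition 2.1 | $C^1$ | input-dependent | $Mr$ | $0$ |
| Theorem 3.2(i) | Lipschitz | fixed | $2Mr$ | $O(C^{-1})$, uniform |
| Theorem 3.2(i) | $1/2$-Hölder Jacobian | fixed | $2Mr$ | $O(C^{-3/2})$, RMS |
| Theorem 3.2(ii) | $1/2$-Hölder Jacobian | fixed | $R$ | $O(C^{-3/2}+\sqrt{r/R})$, RMS |

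## 2 Motivation

Let $\Phi_1,\dots,\Phi_M:\mathbb R^d\to\mathbb R^d$ be frozen layers, and let $g_\ell=B_\ell\psi_\ell$ be controls with $B_\ell\in\mathbb R^{d\times r_\ell}$. An input $x=x^0_0=z_0$ has the frozen and controlled trajectories
$$x^0_\ell=\Phi_\ell(x^0_{\ell-1}),\qquad z_\ell=\Phi_\ell(z_{\ell-1})+g_\ell(z_{\ell-1}).\tag{1}$$
All vector norms are Euclidean.

### 2.1 Input-Dependent Subspaces Cost No Error

The quadratic error in the earlier theorem comes from evaluating Jacobians and controls on the frozen trajectory. The mean value formula removes it.

**Proposition 2.1 (Exact Per-Input Consolidation).** *Let each $\Phi_\ell$ be $C^1$ near the segment from $x^0_{\ell-1}$ to $z_{\ell-1}$, and let $\bar J_\ell$ be the average of $D\Phi_\ell$ on that segment. For arbitrary maps $\psi_\ell$,*
$$z_M=x^0_M+\sum_{\ell=1}^M\bar J_M\cdots\bar J_{\ell+1}B_\ell\,\psi_\ell(z_{\ell-1}).$$
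*The correction lies in the span of the $\sum_\ell r_\ell$ columns of the matrices $\bar J_M\cdots\bar J_{\ell+1}B_\ell$. For linear layers this span does not depend on $x$.*

*Proof.* We have $z_\ell-x^0_\ell=\bar J_\ell(z_{\ell-1}-x^0_{\ell-1})+B_\ell\psi_\ell(z_{\ell-1})$. Unroll this recursion from $z_0-x_0^0=0$. ∎

This gives both conclusions of the earlier theorem with zero error. For nonlinear layers it says little about capacity, because any single vector spans a line. Rank is a restriction only when one subspace must serve many inputs.

### 2.2 Fixed Subspaces Make Placement Matter

Take a state $(s,p,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Suppose one layer subtracts $sp$ from $y$ and the next adds $sp$ to $y$. The two frozen layers compose to the identity. A rank-one control that raises $s$ by $\gamma$ between them changes $y$ by $\gamma p$, which takes every direction as $p$ varies. A boundary control of small fixed rank cannot reproduce this effect, even to first order in $\gamma$.

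Some interventions must therefore remain inside the network, and their positions determine the error.

## 3 Methodology

We first fix the model, then describe a two-stage construction and state its guarantee. The proofs are in Appendix C.

**Assumption 3.1 (Residual dynamics).** Write $\Phi_\ell=\mathrm{id}+f_\ell$. Fix a nonempty Borel set of inputs $\mathcal X\subset\mathbb R^d$ and an exponent $\alpha\in[0,1]$. There are numbers $\lambda_\ell,\gamma_\ell\ge0$ with the following properties for every $x\in\mathcal X$.

- **(A1)** The map $f_\ell$ is $\lambda_\ell$-Lipschitz, and $\|f_\ell(x^0_{\ell-1})\|\le\lambda_\ell$. If $\alpha>0$, then $f_\ell$ is $C^1$ and $\|Df_\ell(y)-Df_\ell(y')\|\le\lambda_\ell\|y-y'\|^\alpha$ for all $y,y'$.
- **(A2)** The map $g_\ell$ is $\gamma_\ell$-Lipschitz, and $\|g_\ell(x^0_{\ell-1})\|\le\gamma_\ell$. Its values lie in a fixed subspace $V_\ell$ of dimension $r_\ell\le r$, where $r\ge1$.

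Put $\Lambda=\sum_\ell\lambda_\ell$ and $\Gamma=\sum_\ell\gamma_\ell$, and fix $T\ge\max\{1,\Lambda,\Gamma\}$.

The controls need not be differentiable, and consecutive layers need not resemble each other. The case $\alpha=0$ allows ReLU layers.

**Schemes.** As in SURF, a *scheme* splits the layers into consecutive groups with frozen maps $F_c$ and computes
$$\hat x_{c+1}=F_c(\hat x_c)+\hat g_c(\hat x_c),\qquad \hat x_1=x.$$
We require each $\hat g_c$ to take values in a subspace that does not depend on the input. The number of *interventions* is the number of nonzero $\hat g_c$. The *aggregate rank* is the sum of the dimensions of their subspaces. We write $\mathrm{err}(x)$ for the distance from the output of the scheme to $z_M$.

### 3.1 Stage 1: Thinning the Controls

This stage is used only when a rank budget $R$ is imposed. Suppose $R\ge2r$ and $\Gamma>0$, and put $m=\lfloor R/(2r)\rfloor$.

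Cover $[0,\Gamma)$ by consecutive half-open intervals of lengths $\gamma_1,\dots,\gamma_M$. For $i=1,\dots,m$, draw $\tau_i$ independently and uniformly from $[(i-1)\Gamma/m,\,i\Gamma/m)$. If $N_\ell$ of these points fall in the $\ell$-th interval, set
$$\gamma'_\ell=\Gamma N_\ell/m,\qquad g'_\ell=(\gamma'_\ell/\gamma_\ell)\,g_\ell,\tag{2}$$
with $g'_\ell=0$ when $\gamma_\ell=0$. At most $m$ controls survive, and their total strength is still $\Gamma$.

### 3.2 Stage 2: Paired Interventions

**Blocks.** Suppose $\Lambda,\Gamma>0$. Put $n=\lfloor C/8\rfloor$ and $t_\ell=\sum_{i\le\ell}(\lambda_i/\Lambda+\gamma_i/\Gamma)$. Mark layer $\ell$ if $(t_{\ell-1},t_\ell]$ contains a multiple of $1/n$. Marked layers keep their controls. A *block* is a maximal run $I=\{a,\dots,b\}$ of unmarked layers.

Since $t_M=2$, there are at most $2n$ marked layers and $2n+1$ blocks. Each block satisfies
$$\lambda_I:=\sum_{\ell\in I}\lambda_\ell\le\Lambda/n,\qquad \gamma_I:=\sum_{\ell\in I}\gamma_\ell\le\Gamma/n.\tag{3}$$

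**Two controls per block.** A block with $\gamma_I=0$ needs no control. For any other block, compose its controls without the backbone:
$$P_{a-1}=\mathrm{id},\qquad u_j=g_j\circ P_{j-1},\qquad P_j=P_{j-1}+u_j\quad(j\in I).\tag{4}$$
Draw $\sigma\in I$ with probability $\gamma_\sigma/\gamma_I$, independently for different blocks, and set
$$v=\frac{\gamma_I}{\gamma_\sigma}u_\sigma,\qquad h=\sum_{j\in I}u_j-v,\qquad Q=\mathrm{id}+h.\tag{5}$$
Delete the controls of the block. Place $h$ at layer $a$ and $v\circ Q^{-1}$ at layer $\sigma$. If $\sigma=a$, place the single control $h+v$ at layer $a$. Each controlled layer forms a group by itself. The map $Q$ is invertible when $\gamma_I\le1/5$ (Appendix C.2).

The term $v$ is an unbiased sample of the block's controls, and $h$ is a control variate with mean zero. The factor $Q^{-1}$ approximately undoes the shift caused by $h$ before the sampled control reads the state. This is why Lipschitz controls suffice.

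**Small budgets.** If $n<5T$ or $\Lambda\Gamma=0$, we instead use one group and the boundary control $P_M-\mathrm{id}$, with (4) applied to all layers.

Define
$$\varepsilon_C=\frac{\Lambda\Gamma}{C^{3/2}}+\frac{\Lambda\Gamma^{1+\alpha}}{C^{1+\alpha}}.$$

**Theorem 3.2 (Consolidation with Fixed Subspaces).** *Under Assumption 3.1 there is a constant $K$, depending only on $T$, such that the following holds for every integer $C\ge1$.*

***(i) Full rank budget.*** *Stage 2 gives a random scheme with at most $C$ interventions, aggregate rank at most $2\sum_\ell r_\ell$, and all control values in $V_1+\dots+V_M$. For every $x\in\mathcal X$ and $\delta\in(0,1)$,*
$$\mathrm{err}(x)\le K\Lambda\Gamma/C\quad\text{for every outcome},\tag{6}$$
$$\big(\mathbb E\,\mathrm{err}(x)^2\big)^{1/2}\le K\varepsilon_C,\tag{7}$$
$$\mathbb P\Big(\mathrm{err}(x)>K\varepsilon_C\big(1+\sqrt{\ln(1/\delta)}\big)\Big)\le\delta.\tag{8}$$
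*For $C=1$ the scheme is one deterministic boundary control of rank at most $\sum_\ell r_\ell$.*

***(ii) Reduced rank budget.*** *For every integer $R\ge r$ there is a random scheme with at most $C$ interventions and aggregate rank at most $R$ such that, for every $x\in\mathcal X$,*
$$\big(\mathbb E\,\mathrm{err}(x)^2\big)^{1/2}\le K\big(\varepsilon_C+\Gamma\sqrt{r/R}\big).\tag{9}$$

*Both schemes are built from the controls $g_\ell$ and the numbers $\lambda_\ell,\gamma_\ell,T$ alone. If all $g_\ell$ are linear, the new controls are linear.*

The randomness is used once, offline. For any distribution $\mu$ on $\mathcal X$, Fubini's theorem gives a fixed outcome whose $L^2(\mu)$ error obeys (7), and likewise for (9). By (8) and a union bound, one outcome of the scheme in (i) has error $O(\varepsilon_C\sqrt{\ln 2N})$ at every point of a given set of $N$ inputs.

The state may also be a whole token sequence, with attention included in $f_\ell$. Token-wise controls remain token-wise under (2), (4) and (5), so the rank bounds then hold per token.

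**Comparison with the earlier theorem.** Take $\alpha=1$ and $\lambda_\ell=\gamma_\ell=1/M$. For a group of $M/C$ layers, the bound of Anonymous (2026, Eq. 24) has order $(M/C)^2M^{-2}=C^{-2}$. Summing over the groups gives $C^{-1}$. Estimate (6) attains that order with fixed subspaces and no differentiability. Estimate (7) improves it to $C^{-3/2}$ in root mean square, and (9) removes the growth of the rank with depth.

## 4 Optimality

This section shows that each term in Theorem 3.2 is necessary, and then examines the role of random placement. Throughout, $\Lambda,\Gamma\in(0,1]$, $\alpha\in[0,1]$, and $C\ge1$ and $R\ge r$ are integers. The letter $c$ denotes a positive absolute constant.

### 4.1 Competing Methods

We prove the lower bounds against a larger class than the schemes of Section 3. A *free scheme with budget $(C,R)$* fixes a list of $N$ subspaces, each satisfying $\dim V+\ln N\le R$. For each input, it chooses one $V$ from the list and at most $C$ layers, and it adds arbitrary vectors of $V$ after those layers. No bound, continuity or causality is required.

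Every scheme of aggregate rank at most $R$ is a free scheme with $N=1$. Routed controls are also covered. If a state activates at most $k$ rank-one features in total from a pool of size $R_{\rm pool}$, then $N\le R_{\rm pool}^k$, and the budget $R=\lceil k(1+\ln R_{\rm pool})\rceil$ suffices.

### 4.2 Main Results

**Theorem 4.1 (Lower Bounds).** *In each case below there are a network satisfying Assumption 3.1, with linear controls, $\lambda_\ell=\Lambda/M$ and $\gamma_\ell=\Gamma/M$, and a finitely supported input distribution $\mu$. The stated bound holds for every free scheme with budget $(C,R)$.*

***(i) Interventions.*** *If $M\ge32C$ and $d\ge600(C+R)$, then $\|\mathrm{err}\|_{L^2(\mu)}\ge c\,\varepsilon_C$. The original controls have rank one.*

***(ii) Rank.*** *If $M\ge17R/r$ and $d\ge34R$, then $\|\mathrm{err}\|_{L^2(\mu)}\ge c\,\Gamma\sqrt{r/R}$.*

With $C=1$ and $\Gamma\to0$, part (i) shows that the quadratic error of the earlier theorem cannot hold with a fixed subspace. For $M\ge32$, the worst-case error is of order $\Lambda\Gamma$ at every rank between $\sum_\ell r_\ell$ and $d/600-1$.

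Let $\mathcal E(C,R)$ be the smallest $L^2(\mu)$ error of a scheme with at most $C$ interventions and aggregate rank at most $R$, in the worst case over networks and distributions with parameters $M,d,r,\alpha,\Lambda,\Gamma$. Theorems 3.2 and 4.1 together determine it.

**Corollary 4.2 (Sharp Trade-Off).** *If $M\ge\max\{32C,\,17R/r\}$ and $d\ge600(C+R)$, then, up to absolute constants,*
$$\mathcal E(C,R)\asymp\frac{\Lambda\Gamma}{C^{3/2}}+\frac{\Lambda\Gamma^{1+\alpha}}{C^{1+\alpha}}+\Gamma\sqrt{\frac rR}.$$
*If instead $R\ge2Mr$, $M\ge32C$ and $d\ge600(C+R)$, then $\mathcal E(C,R)\asymp\varepsilon_C$.*

Suppose $\Lambda=\Gamma=1$ and $\alpha\ge1/2$. A budget that achieves a small error $\varepsilon$ at all depths and widths needs order $\varepsilon^{-2/3}$ interventions and order $r\varepsilon^{-2}$ aggregate rank, and these amounts suffice. The exponent of $C$ rises from $1$ to $3/2$ as $\alpha$ goes from $0$ to $1/2$, and then stays constant.

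### 4.3 Sites Fixed in Advance

SURF chooses its groups from the average cosine similarities between frozen hidden states. The next result limits every deterministic rule of this kind.

**Theorem 4.3 (Fixed Sites).** *Let $M\ge4C$ and $d\ge74C^2R$. There is a network satisfying Assumption 3.1, with rank-one linear controls and a finite input set $\mathcal X$, that has two properties.*

1. *All cosine similarities between frozen hidden states equal $1$ on every input.*
2. *For each set $S$ of at most $C$ layers there is a distribution $\mu_S$ on $\mathcal X$ such that every free scheme with budget $(C,R)$ and sites in $S$ has $\|\mathrm{err}\|_{L^2(\mu_S)}\ge c\Lambda\Gamma/C$.*

A deterministic rule that sees the data only through the similarities selects the same $S$ for all distributions on $\mathcal X$. Its worst-case error is thus at least of order $1/C$, however its controls are trained. Theorem 4.3 also shows that the uniform bound (6) is sharp for sites that do not depend on the input.

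## 5 Related Work

**State-Based Tuning and Its Expressivity.** Zhang et al. (2024; 2025) treat adapters as feedback controls. Nguyen et al. (2026) share controls across depth and prove a small-perturbation comparison with mixtures of layers. The closest result to ours is Theorem 3.1 of Anonymous (2026), whose dynamics and grouped architecture we adopt. The addition of ranks across linear layers also underlies Zeng and Lee (2024). Adila et al. (2026) relate weight updates to activation shifts at first order. We know of no earlier matching bounds on the number of fixed-rank interventions in a nonlinear network.

**Randomized Integration.** Our sampling adapts stratified quadrature (Haber, 1966) and randomized ODE solvers (Stengle, 1990; Jentzen and Neuenkirch, 2009; Daun, 2011; Kruse and Wu, 2017). The exponent $3/2$ is familiar from that literature and from the randomized midpoint method (Shen and Lee, 2019). Treating local bias and local variance separately follows Milstein (1987).

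Those solvers sample the vector field. The schemes of Kruse and Wu have order $1/2$ for fields that are only measurable in time, and they gain from Hölder continuity in time. Here the backbone runs exactly and has no regularity in depth, and the constraints concern where the control acts and in which subspace. Eisenmann and Stillfjord (2022) study randomized operator splitting. Trélat et al. (2016) approximate optimal controls of heat equations by impulses.

**Sampling and Sparsification.** Stage 1 is a stratified form of Maurey's method (Pisier, 1981). Related arguments give Monte Carlo rates for residual networks (E et al., 2019; Kammonen et al., 2020). The cancelling layers in our lower bounds use the classical commutator effect from geometric control. Lemma C.3 is a standard Gaussian linearization bound, as in Hsu et al. (2012).

## 6 Conclusion and Limitations

**Conclusion.** In residual networks satisfying Assumption 3.1, layerwise controls can be replaced by controls whose number and aggregate rank are independent of depth, and whose subspaces are independent of the input. For sufficiently deep and wide networks, Corollary 4.2 gives the worst-case error up to absolute constants.

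**Limitations.** Our constant grows exponentially with $T$, so the bounds are informative when the total residual and control sizes are moderate. Assumption 3.1 is global, whereas the earlier theorem and Proposition 2.1 need only local regularity. For linear controls the new adapters are precomputed low-rank matrices. For nonlinear controls they involve compositions and an inverse, so fewer interventions need not mean less computation. The lower bounds use constructed networks and do not describe any particular pretrained model. Corollary 4.2 leaves open the range $Mr/17<R<2Mr$. We report no experiments.

---

# Supplementary Material

## A Notations

| Symbol | Meaning |
|---|---|
| $M$, $d$ | Depth and state dimension |
| $\lambda_\ell$, $\Lambda$ | Size of a residual branch, and the sum over layers |
| $\gamma_\ell$, $\Gamma$ | Strength of a control, and the sum over layers |
| $T$ | Upper bound for $1$, $\Lambda$ and $\Gamma$ |
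| $\alpha$ | Hölder exponent of the layer Jacobians |
| $r$ | Upper bound on the rank of an original control |
| $C$, $R$ | Budgets for interventions and rank |

## B Algorithm

**Input:** controls $g_\ell$, bounds $\lambda_\ell,\gamma_\ell,T$, a budget $C$, and optionally a budget $R\ge r$.

1. If $\Gamma=0$, or if $R$ is given and $R<2r$, return the scheme with no controls.
2. If $R$ is given, replace $(g_\ell,\gamma_\ell)$ by $(g'_\ell,\gamma'_\ell)$ from (2).
3. If $\lfloor C/8\rfloor<5T$ or $\Lambda=0$, return the single boundary control $P_M-\mathrm{id}$.
4. Mark layers and form blocks as in Section 3.2. Keep the controls of the marked layers.
5. In each block with $\gamma_I>0$, draw $\sigma$ and install the controls given by (5).

## C Theoretical Results

### C.1 Preliminaries

In Sections C.1–C.3, the constants in $O(\cdot)$ depend only on $T$, and a vector is $O(a)$ if its norm is. We use three standard inequalities.

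- **Gronwall.** If nonnegative numbers satisfy $e_j\le b+\sum_{i\le j}c_ie_{i-1}$ for all $j\ge0$, then $e_j\le b\exp(\sum_ic_i)$.
- **Doob.** Independent centered random vectors satisfy $\mathbb E\max_i\|\eta_1+\dots+\eta_i\|^2\le4\sum_i\mathbb E\|\eta_i\|^2$.
- **McDiarmid (1989).** Let $Z$ be a function of independent variables that changes by at most $c_k$ when the $k$-th variable changes. Then $\mathbb P(Z>\mathbb EZ+t)\le\exp(-2t^2/\sum_kc_k^2)$.

Fix $x\in\mathcal X$ and put $w(y)=1+\Lambda+\|y-x\|$. Say that a map $g$ has *strength* $s$ if it is $s$-Lipschitz and $\|g(y)\|\le s\,w(y)$ for all $y$. Since $\|x^0_\ell-x\|\le\Lambda$, the maps $f_\ell$ and $g_\ell$ have strengths $\lambda_\ell$ and $\gamma_\ell$. In particular, $g_\ell=0$ if $\gamma_\ell=0$.

Adding to the state a map of strength $s$ multiplies $w$ by at most $e^s$. Hence every trajectory from $x$ with total strength at most $6T$ satisfies
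$$w\le w_*:=(1+T)e^{6T}.$$

Consider an interval $I=\{a,\dots,b\}$ of layers, and abbreviate $\lambda=\lambda_I$ and $\gamma=\gamma_I$. Let $y$ satisfy $w(y)\le w_*$. Write $y^0_j$ and $y_j$ for the frozen and controlled trajectories that start from $y$ at index $a-1$, and define $P_j$ by (4). Sums over $i\le j$ begin at $i=a$.

**Lemma C.1 (Decoupling).** *For $a-1\le j\le b$,*
$$y_j-y^0_j=O(\gamma),\qquad y_j-P_j(y)=O(\lambda),\qquad y_j=y^0_j+P_j(y)-y+O(\lambda\gamma).$$

*Proof.* All three trajectories have $w=O(1)$. Put
$$A_j=\sum_{i\le j}\big[f_i(y_{i-1})-f_i(y^0_{i-1})\big],\qquad A'_j=\sum_{i\le j}\big[g_i(y_{i-1})-g_i(P_{i-1}(y))\big].$$
Then $y_j-y^0_j=A_j+O(\gamma)$ and $y_j-P_j(y)=A'_j+O(\lambda)$. Gronwall's inequality gives the first two claims. They imply that $A_j$ and $A'_j$ are $O(\lambda\gamma)$. The third claim follows from the identity $y_j-y^0_j-(P_j(y)-y)=A_j+A'_j$. ∎

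### C.2 The Error of One Block

Assume now that $0<\gamma\le1/5$, and define $v,h,Q$ by (5).

The map $u_j$ has strength $e^\gamma\gamma_j\le\frac54\gamma_j$. So $v$ has strength $\frac54\gamma$, and $h$ has strength $\frac52\gamma\le\frac12$. By the contraction principle, $Q$ is a bijection with a $2$-Lipschitz inverse. If $y'=Q^{-1}(y'')$, then $w(y')\le w(y'')+\frac12w(y')$, so $w(y')\le2w(y'')$. Thus $v\circ Q^{-1}$ has strength $\frac52\gamma$, and the new controls have total strength at most $5\gamma$.

Let $\hat y_j$ be the trajectory from $y$ under the new controls.

**Lemma C.2 (Local Error).** *For every outcome, $\hat y_b-y_b=O(\lambda\gamma)$. Moreover, $\mathbb E\hat y_b-y_b=O(\lambda\gamma^{1+\alpha})$.*

*Proof.* Put $\tilde y=Q^{-1}(\hat y_{\sigma-1})$ if $\sigma>a$, and $\tilde y=y$ if $\sigma=a$. In both cases, for $j\in I$,
$$\hat y_j=y+\sum_{i\le j}f_i(\hat y_{i-1})+h(y)+\mathbf 1_{\{\sigma\le j\}}\,v(\tilde y).\tag{10}$$

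*Step 1 (comparison with the frozen trajectory).* The vectors $h(y)$ and $v(\tilde y)$ are $O(\gamma)$. Gronwall's inequality therefore gives $\hat y_j-y^0_j=O(\gamma)$. Substituting this into (10) yields
$$\hat y_j=y^0_j+h(y)+\mathbf 1_{\{\sigma\le j\}}\,v(\tilde y)+O(\lambda\gamma).\tag{11}$$

*Step 2 (the state read by the sampled control).* Let $D=y^0_{\sigma-1}-y$, which is $O(\lambda)$. If $\sigma>a$, then (11) with $j=\sigma-1$ gives
$$Q(\tilde y)-Q(y)=D+O(\lambda\gamma).$$
Because $Q^{-1}$ is $2$-Lipschitz, $\tilde y-y=O(\lambda)$. Because $Q-\mathrm{id}$ is $O(\gamma)$-Lipschitz, it follows that $\tilde y-y=D+O(\lambda\gamma)$. Both statements are trivial if $\sigma=a$.

The map $P_{\sigma-1}-\mathrm{id}$ is also $O(\gamma)$-Lipschitz. With Lemma C.1, this gives
$$P_{\sigma-1}(\tilde y)=P_{\sigma-1}(y)+D+O(\lambda\gamma)=y_{\sigma-1}+O(\lambda\gamma).$$
Finally, $(\gamma/\gamma_\sigma)g_\sigma$ is $\gamma$-Lipschitz and $v$ is $O(\gamma)$-Lipschitz. Hence
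$$v(\tilde y)=\frac{\gamma}{\gamma_\sigma}\,g_\sigma(y_{\sigma-1})+O(\lambda\gamma^2),\qquad v(\tilde y)-v(y)=O(\lambda\gamma).\tag{12}$$

*Step 3 (error for every outcome).* Subtracting the original recursion from (10) gives
$$\hat y_j-y_j=\sum_{i\le j}\big[f_i(\hat y_{i-1})-f_i(y_{i-1})\big]+\zeta_j,\tag{13}$$
where
$$\zeta_j=h(y)+\mathbf 1_{\{\sigma\le j\}}\,v(\tilde y)-\sum_{i\le j}g_i(y_{i-1}).$$
By Step 1 and Lemma C.1, $\hat y_j-y_j=O(\gamma)$ for all $j$. The sum in (13) is thus $O(\lambda\gamma)$. At the last layer, the definition of $h$ gives
$$\zeta_b=v(\tilde y)-v(y)+\sum_{i\in I}\big[u_i(y)-g_i(y_{i-1})\big]=v(\tilde y)-v(y)-A'_b.$$
This is $O(\lambda\gamma)$ by (12) and the proof of Lemma C.1. The first claim follows, and so does the second when $\alpha=0$.

*Step 4 (bias).* Let $\alpha>0$. By construction $\mathbb Eh(y)=0$, and
$$\mathbb E\Big[\mathbf 1_{\{\sigma\le j\}}\frac{\gamma}{\gamma_\sigma}g_\sigma(y_{\sigma-1})\Big]=\sum_{i\le j}g_i(y_{i-1}).$$
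So (12) gives $\mathbb E\zeta_j=O(\lambda\gamma^2)$ for every $j\in I$. Expand $f_i$ at the nonrandom point $y_{i-1}$. By (A1) and $\hat y_{i-1}-y_{i-1}=O(\gamma)$,
$$\big\|\mathbb Ef_i(\hat y_{i-1})-f_i(y_{i-1})\big\|\le\lambda_i\|\mathbb E\hat y_{i-1}-y_{i-1}\|+O(\lambda_i\gamma^{1+\alpha}).$$
Take expectations in (13) and apply Gronwall's inequality. We obtain
$$\mathbb E\hat y_b-y_b=O(\lambda\gamma^{1+\alpha}+\lambda\gamma^2)=O(\lambda\gamma^{1+\alpha}).\qquad∎$$

### C.3 Proof of Theorem 3.2

Sums, compositions and inverses of linear maps are linear, which proves the final assertion of the theorem.

**(i) Full rank budget.**

*Step 1 (small budgets).* The control $P_M-\mathrm{id}$ takes values in $V_1+\dots+V_M$. Lemma C.1, applied to all layers with $y=x$, shows that it has error $O(\Lambda\Gamma)$. This proves (6)–(8) if $\Lambda\Gamma=0$. It also proves them if $n<5T$, since then $C=O(1)$.

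From now on assume $\Lambda\Gamma>0$ and $n\ge5T$. Then $n\ge C/16$, and (3) gives $\gamma_I\le1/5$ for every block.

*Step 2 (budgets).* The scheme has at most $2n+2(2n+1)\le8n\le C$ interventions. In a block $I$, the map $h$ takes values in $\sum_{j\in I}V_j$, and $v\circ Q^{-1}$ takes values in $V_\sigma$. The aggregate rank is therefore at most $2\sum_\ell r_\ell$. The new network has total strength at most $\Lambda+5\Gamma\le6T$, so its states satisfy $w\le w_*$. Lemma C.2 thus applies at the entry of every block.

*Step 3 (error recursion).* List the blocks and marked layers in order as intervals $I_1,I_2,\dots$. The original controlled map of $I_k$ is $e^{s_k}$-Lipschitz, where $s_k=\lambda_{I_k}+\gamma_{I_k}$. Let $E_k$ be the difference between the new and original states after $I_k$.

Apply the original map of $I_k$ to both entry states, and then add the local error at the new entry state. This gives
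$$E_k=G_k+\beta_k+\xi_k,\qquad\|G_k\|\le e^{s_k}\|E_{k-1}\|.$$
Here $\beta_k$ is the conditional mean of the local error given the earlier draws, and $\xi_k$ is its centered part. The vectors $G_k$ and $\beta_k$ are determined by the earlier draws. By Lemma C.2, $\|\beta_k\|\le b_k$ and $\|\xi_k\|\le\nu_k$, with nonrandom bounds
$$b_k=O(\lambda_{I_k}\gamma_{I_k}^{1+\alpha}),\qquad\nu_k=O(\lambda_{I_k}\gamma_{I_k}).$$
For marked layers and for blocks without controls we take $b_k=\nu_k=0$. By (3),
$$\sum_kb_k=O\Big(\frac{\Lambda\Gamma^{1+\alpha}}{n^{1+\alpha}}\Big),\qquad\sum_k\nu_k=O\Big(\frac{\Lambda\Gamma}{n}\Big),\qquad\sum_k\nu_k^2=O\Big(\frac{\Lambda^2\Gamma^2}{n^3}\Big).\tag{14}$$
The triangle inequality gives $\mathrm{err}(x)\le e^{2T}\sum_k(b_k+\nu_k)$, which proves (6).

*Step 4 (cancellation across blocks).* The term $\xi_k$ is orthogonal in $L^2$ to $G_k+\beta_k$. Therefore
$$\|E_k\|_{L^2}^2\le\big(e^{s_k}\|E_{k-1}\|_{L^2}+b_k\big)^2+\nu_k^2.$$
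For nonnegative $b,s,\nu$ we have $\sqrt{(b+s)^2+\nu^2}\le b+\sqrt{s^2+\nu^2}$. Induction now gives
$$\|E_k\|_{L^2}\le e^{s_1+\dots+s_k}\Big(\sum_{i\le k}b_i+\Big(\sum_{i\le k}\nu_i^2\Big)^{1/2}\Big).$$
Together with (14), this proves (7).

*Step 5 (concentration).* Changing the draw in block $I_k$ moves its exit state by at most $2\nu_k$. The rest of the new network is $e^{6T}$-Lipschitz, so $\mathrm{err}(x)$ changes by $O(\nu_k)$. McDiarmid's inequality, (14) and (7) give (8).

**(ii) Reduced rank budget.** If $\Gamma=0$ or $R<2r$, use no controls. The error is $O(\Gamma)$ by Lemma C.1, which suffices. Otherwise apply Stage 1, and note that $m\ge R/(4r)$.

*Step 1 (sampling error).* Define $\phi$ on $[0,\Gamma)$ to equal $g_\ell(z_{\ell-1})/\gamma_\ell$ on the $\ell$-th interval of Stage 1. Then $\|\phi\|\le w_*$. The vectors
$$\eta_i=\frac\Gamma m\phi(\tau_i)-\int_{(i-1)\Gamma/m}^{i\Gamma/m}\phi(t)\,dt$$
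are independent, centered and $O(\Gamma/m)$. With $\Gamma_j=\gamma_1+\dots+\gamma_j$, we have
$$S_j:=\sum_{\ell\le j}(g'_\ell-g_\ell)(z_{\ell-1})=\frac\Gamma m\sum_{i:\,\tau_i<\Gamma_j}\phi(\tau_i)-\int_0^{\Gamma_j}\phi(t)\,dt.$$
At most one sampling interval straddles $\Gamma_j$. So $S_j$ differs from a partial sum of the $\eta_i$ by $O(\Gamma/m)$. Doob's inequality gives $\mathbb E\max_j\|S_j\|^2=O(\Gamma^2/m)$.

*Step 2 (propagation).* Let $z'_j$ be the trajectory from $x$ under the controls $g'_\ell$. Then
$$z'_j-z_j=\sum_{\ell\le j}\big[(f_\ell+g'_\ell)(z'_{\ell-1})-(f_\ell+g'_\ell)(z_{\ell-1})\big]+S_j.$$
Since $\sum_\ell\gamma'_\ell=\Gamma$ for every outcome, Gronwall's inequality gives $\|z'_M-z_M\|\le e^{2T}\max_j\|S_j\|$. Its root mean square is $O(\Gamma\sqrt{r/R})$.

*Step 3 (consolidation).* The thinned network satisfies Assumption 3.1 with the same $\Lambda$ and $\Gamma$, and its ranks sum to at most $mr$. Apply part (i) conditionally on Stage 1. The resulting aggregate rank is at most $2mr\le R$, and the triangle inequality gives (9). ∎

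### C.4 Proof of Theorem 4.1

**Lemma C.3 (Distance from a List of Subspaces).** *Let $\mathcal W$ be a finite family of subspaces of $\mathbb R^n$ with $n\ge8(\dim W+\ln|\mathcal W|+1)$ for every $W\in\mathcal W$. Let $p$ be uniform on $\{-t,t\}^n$, where $t>0$. With probability at least $1/2$,*
$$\operatorname{dist}(p,W)\ge\|p\|/\sqrt2\quad\text{for all }W\in\mathcal W.$$

*Proof.* We may take $t=1$. Let $\Pi$ be the orthogonal projection onto $W$, and let $\xi$ be an independent standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb Ee^{\|\Pi p\|^2/4}=\mathbb Ee^{\langle\Pi\xi,p\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\xi\|^2/4}=2^{\dim W/2}.$$
Markov's inequality gives
$$\mathbb P\big(\|\Pi p\|^2\ge n/2\big)\le2^{\dim W/2}e^{-n/8}\le\frac1{e|\mathcal W|}.$$
A union bound finishes the proof. ∎

**Common ingredients.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
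$$\pi(p)=\chi(\|p\|)\,p,\qquad\omega(s)=\frac1{1+|s|^{1+\alpha}}.$$
The map $\pi$ and its first two derivatives are bounded independently of the dimension. The function $\omega$ is bounded and Lipschitz with absolute constants. For $\alpha>0$,
$$\omega'(s)=-\frac{(1+\alpha)\operatorname{sgn}(s)|s|^\alpha}{(1+|s|^{1+\alpha})^2}$$
is $\alpha$-Hölder with an absolute constant. To see this, note that it is bounded, that it is Lipschitz on $|s|\ge1$, and that on $[-2,2]$ it is the product of $\operatorname{sgn}(s)|s|^\alpha$ and a Lipschitz function.

Hence there is an absolute $c_0>0$ such that $c_0\sin(s)\pi(p)$ and $c_0\omega(s)\pi(p)$ are bounded by $1$ and are $1$-Lipschitz, and for $\alpha>0$ have $\alpha$-Hölder Jacobians with constant $1$. Multiplied by $\Lambda/M$, they satisfy (A1).

In part (i) the state is $(o,s,p,y)$, with scalar $o$ and $s$. All inputs have $o=1$, $s=0$ and $y=0$. Every control adds $(\Gamma/M)\,o$ to $s$, so it is linear, has rank one and satisfies (A2). On the controlled trajectory, layer $\ell$ reads
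$$s_{\ell-1}=(\ell-1)\Gamma/M\in[0,1].$$
The residual branches read only $s$ and $p$, and they write only to $y$. We write $\Pi_p$ and $\Pi_y$ for the coordinate projections and $\hat y$ for the $y$-component of a free scheme's output. Any surplus coordinates are unused.

**(i) Interventions.** We give one network for each term of $\varepsilon_C$. The network belonging to the larger term proves the claim.

*Step 1 (a network for the term $\Lambda\Gamma C^{-3/2}$).* Put $k=16C$ and $q=\lceil R/C\rceil+17$. Let $p=(p_1,\dots,p_k)$ and $y=(y_1,\dots,y_k)$ have components in $\mathbb R^q$. The dimension used is $2kq+2\le600(C+R)$. Under $\mu$, the coordinates of $p$ are independent and uniform on $\{\pm q^{-1/2}\}$. Thus $\|p_\kappa\|=1$ and $\|p\|=\sqrt k$.

Let $m=\lfloor M/(2k)\rfloor\ge M/(4k)$. Divide the first $2mk$ layers into $k$ consecutive *pieces* of length $2m$, and give the remaining layers zero residual branch. In piece $\kappa$, each of the first $m$ layers subtracts
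$$\frac{c_0\Lambda}{M}\sin(s)\,\pi(p_\kappa)$$
from $y_\kappa$, and each of the last $m$ layers adds this expression to $y_\kappa$.

Since $\cos\ge1/2$ on $[0,1]$, the controlled output is $y_\kappa=a_\kappa p_\kappa$, where $a_\kappa$ does not depend on $p$ and
$$a_\kappa\ge\frac{c_0\Lambda}{M}\cdot m\cdot\frac{m\Gamma}{2M}\ge a_*:=\frac{c_0\Lambda\Gamma}{32k^2}.\tag{15}$$

*Step 2 (its lower bound).* Fix a free scheme and an input, and let $V$ be the chosen subspace. Call a piece *hit* if a vector is added between two of its layers. The set $H$ of hit pieces has at most $C$ elements. In a piece that is not hit, $s$ and $p$ remain constant, so its two halves cancel exactly. Therefore
$$\hat y\in U:=\Pi_yV+\{y:\ y_\kappa=0\text{ for all }\kappa\notin H\}.$$

Let $\Delta$ multiply the $\kappa$-th component by $a_\kappa$. As $V$ and $H$ vary, the subspaces $W=\Delta^{-1}U$ form a family $\mathcal W$ of size at most $N2^k$. Each satisfies
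$$\dim W+\ln|\mathcal W|+1\le R+Cq+17C\le2Cq=kq/8.$$
By Lemma C.3, with probability at least $1/2$,
$$\mathrm{err}\ge\operatorname{dist}(\Delta p,U)\ge a_*\operatorname{dist}(p,W)\ge a_*\sqrt{k/2}.$$
The $L^2(\mu)$ error is at least $a_*\sqrt k/2\ge c\Lambda\Gamma C^{-3/2}$.

*Step 3 (a network for the term $\Lambda\Gamma^{1+\alpha}C^{-1-\alpha}$).* Let $p,y\in\mathbb R^n$ with $n=24R$, so the dimension used is $48R+2$. Let $p$ be uniform on $\{\pm n^{-1/2}\}^n$. Layer $\ell$ adds
$$\frac{c_0\Lambda}{M}\,\omega(s-s_{\ell-1})\,\pi(p)$$
to $y$. The controlled output is $y=c_0\Lambda p$.

*Step 4 (its lower bound).* For a free scheme with chosen subspace $V$, put $W=\Pi_pV+\Pi_yV$. Let $\hat s_{\ell-1}$ and $\hat p_{\ell-1}$ be the values that layer $\ell$ reads. Since $\hat p_{\ell-1}\in p+W$, we have $\pi(\hat p_{\ell-1})\in\chi_\ell\,p+W$ for some $\chi_\ell\in[0,1]$. Consequently
$$\hat y\in c_0\Lambda\theta\,p+W,\qquad\theta=\frac1M\sum_\ell\chi_\ell\,\omega(\hat s_{\ell-1}-s_{\ell-1}).$$

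The sequence $\hat s_{\ell-1}$ is constant on each of at most $C+1\le2C$ ranges of $\ell$. Put $\rho=\Gamma/(16C)$. Each range contains at most $M/(8C)+1$ indices with $|\hat s_{\ell-1}-s_{\ell-1}|<\rho$. In total there are at most $M/4+2C\le M/2$ such indices. At every other index, $\omega\le1-\rho^{1+\alpha}/2$. Hence $1-\theta\ge\rho^{1+\alpha}/4$.

There are at most $N$ possible subspaces $W$, and $\dim W+\ln N+1\le2R+1\le n/8$. By Lemma C.3, with probability at least $1/2$,
$$\mathrm{err}\ge c_0\Lambda(1-\theta)\operatorname{dist}(p,W)\ge\frac{c_0\Lambda\rho^{1+\alpha}}{4\sqrt2}\ge c\,\Lambda\Big(\frac\Gamma C\Big)^{1+\alpha}.$$
This completes part (i).

**(ii) Rank.** Take $f_\ell=0$ for all $\ell$, and put $k=\lceil8(R+1)/r\rceil\le17R/r$. The state is $(p,y)$, where $p$ and $y$ each have $k$ components in $\mathbb R^r$. The dimension used is $2kr\le34R$. The inputs have $y=0$, and the coordinates of $p$ are independent and uniform on $\{\pm r^{-1/2}\}$.

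Assign $m=\lfloor M/k\rfloor\ge M/(2k)$ distinct layers to each $\kappa\le k$. At these layers the control adds $(\Gamma/M)p_\kappa$ to $y_\kappa$, and all other controls vanish. These controls are linear, have rank at most $r$ and satisfy (A2). The controlled output is $y=(m\Gamma/M)\,p$.

A free scheme has $\hat y\in\Pi_yV$. Since $kr\ge8(R+1)$, Lemma C.3 gives
$$\|\mathrm{err}\|_{L^2(\mu)}\ge\frac{\Gamma}{2k}\cdot\frac{\sqrt k}{2}\ge\frac{\Gamma}{17}\sqrt{\frac rR}.\qquad∎$$

### C.5 Proof of Theorem 4.3

Put $k=2C$ and $n=24CR$. Use the controls and the pieces from Step 1 of the proof of Theorem 4.1(i), with this value of $k$. Now each $p_\kappa$ lies in $\mathbb R^n$, and all pieces write to one common vector $y\in\mathbb R^n$. The dimension used is $(k+1)n+2\le74C^2R$.

Let $\mathcal X$ consist of the states with $o=1$, $s=0$, $y=0$, and each $p_\kappa$ in $\{0\}\cup\{\pm n^{-1/2}\}^n$. Because $\sin0=0$, every frozen hidden state equals the input, which is nonzero. This proves the first property.

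Given $S$, let $H$ be the set of pieces that contain a site of $S$ between two of their layers. Then $|H|\le C$. To define $\mu_S$, draw $\bar p$ uniformly from $\{\pm n^{-1/2}\}^n$, and set $p_\kappa=\bar p$ for $\kappa\notin H$ and $p_\kappa=0$ for $\kappa\in H$. By (15), the controlled output is
$$y=\Big(\sum_{\kappa\notin H}a_\kappa\Big)\bar p,\qquad\sum_{\kappa\notin H}a_\kappa\ge Ca_*.$$

Now run a free scheme with sites in $S$ and chosen subspace $V$. The pieces outside $H$ cancel exactly. For $\kappa\in H$, the component $p_\kappa$ starts at zero and so stays in $\Pi_{p_\kappa}V$. Piece $\kappa$ writes only multiples of that component. Hence
$$\hat y\in W:=\Pi_yV+\sum_{\kappa\in H}\Pi_{p_\kappa}V.$$
There are at most $N$ such subspaces, and
$$\dim W+\ln N+1\le(C+1)R+1\le n/8.$$
Lemma C.3 gives $\|\mathrm{err}\|_{L^2(\mu_S)}\ge Ca_*/2\ge c\Lambda\Gamma/C$. ∎
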